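# A Short Proof of a Corrected Performance Theorem for Layered Randomized Quantization in Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract—** Yan, Li, Lan, Wu and Song introduced Gau-LRQ-SGD, a distributed learning algorithm whose quantization error doubles as Gaussian privacy noise. Their main theorem asserts a privacy guarantee, a communication cost and a convergence bound. We show that the theorem is false in its printed generality, and we give a short, self-contained proof of a corrected version with the original constants. Privacy follows from one integration by parts and holds in an explicit range of budgets. The communication formula holds in expectation for all parameters. The convergence bound holds under the original learning-rate condition once three explicit terms are added, and it is the printed bound whenever they vanish. Counterexamples show that none of these corrections can be omitted.

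**Index Terms—** Distributed Learning, Quantization, Differential Privacy, Local SGD

## I. Introduction

A distributed learning protocol is commonly judged on three counts: i) *Privacy*: the released models should reveal little about any one client; ii) *Communication efficiency*: clients should upload few bits; iii) *Convergence performance*: training should approach a stationary point. Gau-LRQ-SGD [1] addresses all three with a quantizer whose error is exactly Gaussian, and Theorem 1 of [1] quantifies the result. We refer throughout to the arXiv version of December 2023.

The argument in [1] quotes a moments accountant theorem and the error law of the quantizer. It states a bit count without proof and then analyzes the averaged local trajectories. Closed-form accountant bounds themselves take several pages to prove. This raises a question: ***Can the three guarantees be derived briefly from first principles, with the stated constants?***

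They cannot be derived for all parameters, because each fails as printed. We therefore prove a corrected theorem, and not the literal one.

**Our first contribution is a proof from three short lemmas.** The main simplification is a first-order differential inequality for the moments of the privacy loss, which replaces the accountant theorem. The bit count reduces to the mean of the quantization index. The convergence analysis reduces to the mean and variance of one client's update.

**Our second contribution is to show why the statement must change.** We give a one-dimensional counterexample for each correction.

## II. Related Work

The quantizer and its error law are due to Wilson [2] and Hegazy and Li [3]. Counting the expected number of its output values also goes back to [2]. Such quantizers are applied to private learning in [4], [5], and [6] analyzes convergence for a related algorithm. Our bit count uses the classical one-to-one code by rank [7]; see [8] for non-prefix codes in one-shot compression.

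The passage from moments to privacy is that of Abadi et al. [9], whose theorem also restricts $\epsilon$ in terms of the sampling rate and the number of rounds. Table I compares moment bounds at order $\lambda$, sampling rate $p$ and sensitivity-to-noise ratio $\mu$. For small $p$, the bound of [10] remains useful at somewhat larger orders than ours, but its constant is too large to give the noise level of [1]. Our description of a fixed-size sample by a single coin is standard; see [11]. Gaussian interpolation is also standard, although we have not seen it used for this bound.

**Table I. Moment bounds for sampled Gaussian mechanisms**

| Method | Sampling | Argument | Log-moment bound |
|---|---|---|---|
| [9] | Poisson | Binomial expansion | Asymptotic |
| [10] | Poisson | Reduction to one dimension, comparison of the two directions, split integral, case analysis | $2\lambda(\lambda+1)p^2\mu^2$ in a restricted range |
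| [11] | Fixed size | Taylor expansion with remainder | Computable sums |
| Lemma 2 | Fixed size | One integration by parts | $\frac12\lambda(\lambda+1)p^2\mu^2e^{10(\lambda+3)\mu^2}$ |

For convergence we keep the polarization step and the learning-rate condition of Zhou and Cong [12], as [1] does. Our drift counterexample is an instance of the iterate bias studied in [13].

## III. Preliminaries

### A. Distributed Local SGD

There are $N$ equally weighted clients and an objective $F:\mathbb R^d\to\mathbb R$ with minimizer $\theta^*$. In round $k=0,\dots,K-1$, the server draws a uniformly random set $\mathcal B_k$ of $B$ clients. Each takes $Q$ stochastic gradient steps of size $\eta$ from the model $\theta_k$. The displacement of client $i$ is $\Delta_k^{(i)}$.

The following assumptions are used only for convergence.

**Assumption 1.** Given the past, each stochastic gradient is unbiased for $\nabla F$ and has variance at most $\alpha^2$. Different clients sample independently.

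**Assumption 2.** $\nabla F$ is $\nu$-Lipschitz, and
$$\nu\eta Q+\tfrac12\nu^2\eta^2Q(Q-1)\le1.\tag{1}$$

Condition (1) is the one imposed inside the proof in [1]. For $0<\tau\le1$, the convergence error is
$$\mathcal E=\frac1W\sum_{k=0}^{K-1}\tau^{-k}\|\nabla F(\theta_k)\|^2,\qquad W=\sum_{k=0}^{K-1}\tau^{-k}.$$
We write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$ and $c_Q=(Q-1)(2Q-1)/6$.

### B. Client-Level DP

**Definition 1.** Two datasets are adjacent if one results from the other by removing all records of one client. An algorithm is $(\epsilon,\delta)$-CLDP, where $\epsilon>0$ and $0<\delta<1$, if
$$\Pr\nolimits_{\mathcal D}(O)\le e^\epsilon\Pr\nolimits_{\mathcal D'}(O)+\delta$$
for all adjacent $\mathcal D,\mathcal D'$ and all measurable sets $O$ of outputs.

As in [1], the observed output is the sequence of aggregated updates. A client without records has update zero, so $N$ is unchanged. Remark 1 treats deletion of the client from the pool.

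### C. Layered Randomized Quantization

**Definition 2 (Gau-LRQ).** Draw $x\sim\mathcal N(0,\sigma^2)$, and then $y$ uniformly from $(0,e^{-x^2/2\sigma^2})$. Replace $y$ by $1-y$ if $x<0$. Put
$$L=-\sigma\sqrt{-2\ln(1-y)},\qquad R=\sigma\sqrt{-2\ln y},\qquad w=R-L.$$
An input $u$ is encoded as $m(u)=\lfloor(u+R-x)/w\rfloor$ and decoded as $\hat u=m(u)w+x$.

Vectors are quantized coordinatewise. Each use takes a fresh independent pair $(x,y)$, known only to the client and the server.

## IV. Analysis of Gaussian Layered Randomized Quantized Local SGD

We first state one lemma for each guarantee and then combine them. All proofs are in the Appendix.

### A. The Quantizer

**Lemma 1 (Noise and Code Length).** *For every $u\in\mathbb R^d$, we have $\hat u-u\sim\mathcal N(0,\sigma^2I)$. There is a one-to-one binary code, depending only on the shared randomness, under which $m(u)$ has expected length at most*
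$$d\log_2\Big(1+\frac{\|u\|_\infty}{\sigma\sqrt{\pi/2}}\Big).$$

### B. One Communication Round

Let $\phi_c$ be the density of $\mathcal N(c,I)$ on $\mathbb R^d$.

**Lemma 2 (Moments of the Privacy Loss).** *Let $\|a\|,\|b\|\le\mu$, $0<p\le1$ and $P_s=(1-p)\phi_a+p\phi_{sb}$. For $\lambda>0$ and $n\in\{\lambda+1,-\lambda\}$,*
$$\ln\int P_1^{\,n}P_0^{\,1-n}\le\tfrac12\lambda(\lambda+1)p^2\mu^2\,e^{10(\lambda+3)\mu^2}.$$
*For $p=1$ the exponential factor can be omitted.*

**Lemma 3 (One Client's Update).** *Under Assumptions 1 and 2, the update $\Delta$ of a client started at a fixed point $\theta$ satisfies $\operatorname{Var}\Delta\le Q^2\eta^2\alpha^2$ and*
$$\langle\nabla F(\theta),\mathbb E\Delta\rangle+\frac\nu2\|\mathbb E\Delta\|^2\le-\frac{\eta Q}2\Big(\|\nabla F(\theta)\|^2-c_Q\nu^2\eta^2\alpha^2\Big).$$

### C. Gau-LRQ-SGD

**Algorithm 1 ([1]).** Set $\sigma=2S_2\sqrt{KB\ln(1/\delta)}/(N\epsilon)$. In round $k$:

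1. Each $i\in\mathcal B_k$ clips its update to $\tilde\Delta_k^{(i)}=\Delta_k^{(i)}/\max\{1,\|\Delta_k^{(i)}\|/S_2\}$ and uploads the Gau-LRQ encoding of the result.
2. The server decodes $\hat\Delta_k^{(i)}$, forms $\bar\Delta_k=\frac1B\sum_{i\in\mathcal B_k}\hat\Delta_k^{(i)}$, and sets $\theta_{k+1}=\theta_k+\bar\Delta_k$.

Theorem 1 of [1] asserts that this algorithm is $(\epsilon,\delta)$-CLDP, that it uploads
$$\mathcal C_0=\sum_{k=0}^{K-1}\sum_{i\in\mathcal B_k}d\log_2\Big[\frac{\|\tilde\Delta_k^{(i)}\|_\infty N\epsilon}{2S_2\sqrt{(2\ln2)KB\ln(1/\delta)}}+1\Big]$$
bits, and that $\mathcal E$ is at most
$$\mathcal E_0=\frac{2[F(\theta_0)-F(\theta^*)]}{\eta QW}+\frac{(c_Q+Q)\alpha^2}B+\frac{4dS_2^2K\ln(1/\delta)}{\eta^2QN^2\epsilon^2}.$$
Let $r_k=\frac1B\sum_{i\in\mathcal B_k}(\Delta_k^{(i)}-\tilde\Delta_k^{(i)})$ denote the part of the step removed by clipping.

**Theorem 1 (Corrected Performance of Gau-LRQ-SGD).** *Algorithm 1 has the following guarantees.*

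***Privacy:*** *It is $(\epsilon,\delta)$-CLDP if*
$$\epsilon\le\min\Big\{\frac12\ln\frac1\delta,\ \frac{KB^2}{20N^2}\Big\}.\tag{2}$$
*When $B=N$, the condition $\epsilon\le2\ln(1/\delta)$ suffices.*

***Communication:*** *With the code of Lemma 1, the expected number of uploaded bits is at most $\mathbb E\,\mathcal C_0$.*

***Convergence:*** *Under Assumptions 1 and 2,*
$$\begin{aligned}\mathbb E\,\mathcal E\le\mathcal E_0&+\underbrace{\frac{2(1-\tau)}{\eta QW}\sum_{k=1}^{K-1}\tau^{-k}\,\mathbb E[F(\theta_k)-F(\theta^*)]}_{\text{Weighting Error}}+\underbrace{c_Q\alpha^2\max\Big\{\nu^2\eta^2-\frac1B,0\Big\}}_{\text{Drift Error}}\\&+\underbrace{\frac2{\eta QW}\sum_{k=0}^{K-1}\tau^{-k}\,\mathbb E[F(\theta_{k+1})-F(\theta_{k+1}+r_k)]}_{\text{Clipping Error}}.\end{aligned}\tag{3}$$

We comment on the three parts in turn.

- **Privacy.** The noise level is exactly that of [1], and the sample has the fixed size that the algorithm prescribes. The constants in (2) are not optimized.
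- **Communication.** The server does not need to know $\|\tilde\Delta_k^{(i)}\|_\infty$. It must know where a message ends, since the code is not prefix-free. If that has to be signalled, a length header adds at most $2\log_2(\ell+1)+1$ bits to an $\ell$-bit message.
- **Convergence.** The weighting error vanishes for $\tau=1$. The drift error vanishes if $Q=1$ or $\nu\eta\le B^{-1/2}$. The clipping error vanishes if no update is clipped, which the proof in [1] tacitly assumes. In general, its $k$-th bracket is at most $\|\nabla F(\theta_{k+1})\|\|r_k\|+\frac\nu2\|r_k\|^2$.

## V. Discussion

We now show that the corrections cannot be omitted. All examples have $d=1$, and none is used in the proof of Theorem 1.

### A. Privacy

Take a linear loss for which one client always has clipped update $S_2$ and the others have update zero. Compare this with the dataset in which that client's records are removed. Put $p=B/N$ and $\mu=S_2/(\sigma\sqrt B)$, and let $\Phi$ be the standard normal distribution function.

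*The second condition in (2).* Take $N=1920$, $B=80$, $\epsilon=3$, $\delta=10^{-5}$ and $K=30$. These are the MNIST parameters of [1], with $K$ inferred from its reported communication cost. They satisfy the first condition in (2) and give $\mu>1.93$.

The variable $X=\sqrt B\bar\Delta_0/\sigma$ has density $(1-p)\phi_0+p\phi_\mu$ with the records and $\phi_0$ without them. The event $\{X>4\}$ violates CLDP, because
$$p\,\Phi(\mu-4)>8\cdot10^{-4},\qquad e^3\Phi(-4)+\delta<7\cdot10^{-4}.$$

*The first condition in (2).* Take $B=N$, $\epsilon=32$, $\delta=e^{-4}$ and any $K$. Then $X=\sqrt{B/K}\sum_k\bar\Delta_k/\sigma$ has density $\phi_8$ with the records and $\phi_0$ without them. The event $\{X>8\}$ has probability $1/2$ in the first case, whereas $e^{32}\Phi(-8)+\delta<0.07$.

### B. Communication

The formula $\mathcal C_0$ cannot bound the length in every run. Let $K=B=1$ and $0<u<\sigma\sqrt{2\ln2}$. The formula allows less than one bit for each of the inputs $u$ and $-u$, so both messages would be empty. The decoded values would then have the same law, although their means must be $u$ and $-u$.

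### C. Convergence

Define $F$ by $F(0)=0$, with $F'(\theta)=\theta$ on $[0,1]$ and $F'(\theta)=\theta/2$ on $[-1,0]$. Extend $F'$ continuously by constants. Then $\nu=1$ and $\theta^*=0$. Let the stochastic gradient be $F'(\theta)\pm\alpha$ with a fair random sign.

Let $B=N\to\infty$ with the other parameters fixed. Each global step has conditional variance at most $(S_2^2+\sigma^2)/B\to0$, and its conditional mean is continuous in $\theta_k$. Hence $\theta_k$ converges in probability to $t_k$, where $t_0=\theta_0$ and $t_{k+1}-t_k$ is the mean clipped update from $t_k$. Since $F'$ is bounded and continuous, the claim $\mathbb E\mathcal E\le\mathcal E_0$ would give
$$\sum_{k=0}^{K-1}\tau^{-k}F'(t_k)^2\le\frac{2F(t_0)}{\eta Q}.\tag{4}$$
Each example below satisfies (1) and violates (4), while the other two error terms in (3) are zero.

- **Weighting.** Take any $\tau<1$, with $Q=S_2=t_0=1$, $\alpha=0$ and $\eta=1-\sqrt\tau$. Then $t_k=\tau^{k/2}$, and (4) reads $K\le1/\eta$. This fails for large $K$. The proof in [1] multiplies a nonpositive upper bound by $\tau^{-k}\ge1$, which need not leave an upper bound.
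- **Drift.** Take $\tau=S_2=\alpha=1$, $Q=K=2$, $\eta=1/4$ and $t_0=0$. The first local step reaches $\pm1/4$, where the mean gradient is $1/16$. So $t_1=-1/64$, and the left side of (4) is positive while the right side is zero. The proof in [1] treats an average of gradients as the gradient at the average point.
- **Clipping.** Take $\tau=Q=\eta=t_0=1$, $\alpha=0$, $K=2$ and $S_2=1/2$. Then $t_1=1/2$, and (4) reads $5/4\le1$.

## VI. Conclusion

The performance theorem for Gau-LRQ-SGD needs a restriction on the privacy budget, an expectation in the bit count, and three further terms in the convergence bound. With these changes its constants are valid. They follow from a dithering identity, a differential inequality and a mean–variance estimate for one client.

## Appendix

### A. Proof of Lemma 1

Consider one coordinate. By construction, $(x,y)$ is uniform on the region $\{0<y<1,\ L\le x\le R\}$, which has area $\sigma\sqrt{2\pi}$. So $y$ has density $w/(\sigma\sqrt{2\pi})$ on $(0,1)$. Given $y$, the variable $V=(R-x)/w$ is uniform on $[0,1]$, and
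$$m(u)=\lfloor u/w+V\rfloor,\qquad\hat u-u=R-w\operatorname{frac}(u/w+V).$$
The fractional part is again uniform given $y$, so $\hat u-u$ has the law of $R-wV=x$. Since $\mathbb E\lfloor t+V\rfloor=t$ for every real $t$, we also get
$$\mathbb E\,m(u)=u\,\mathbb E[1/w]=\frac u{\sigma\sqrt{2\pi}}.\tag{5}$$

For vectors, the boxes $C(A)=\prod_j\{m_j(-A),\dots,m_j(A)\}$, $A\ge0$, are finite, nested and exhaust $\mathbb Z^d$. List $\mathbb Z^d$ in order of entry into these boxes, breaking ties lexicographically. Both parties know this list.

Encode the $r$-th vector by the binary expansion of $r$ without its leading 1, which takes at most $\log_2r$ bits. For $A=\|u\|_\infty$, the vector $m(u)$ has rank at most $|C(A)|$. By Jensen's inequality and (5),
$$\mathbb E\log_2|C(A)|\le\sum_{j=1}^d\log_2\mathbb E[1+m_j(A)-m_j(-A)]=d\log_2\Big(1+\frac{2A}{\sigma\sqrt{2\pi}}\Big).\qquad\blacksquare$$

### B. Proof of Lemma 2

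For $0\le s\le1$, put
$$H=\Big(\frac{P_s}{P_0}\Big)^{n-1},\qquad G=H\,\frac{\phi_{sb}}{P_s},\qquad\omega=\frac{(1-p)\phi_a}{P_0}\in[0,1],\qquad M(s)=\int HP_s.$$
We have $M(0)=1$ and must bound $\ln M(1)$. Both values of $n$ satisfy $n(n-1)=\lambda(\lambda+1)$ and $|n-1|\le\lambda+1$.

*A shift inequality.* If $P$ is a mixture of densities $\phi_c$ with $\|c\|\le\mu$, then $\nabla\ln P(x)+x$ is an average of the centers $c$. The logarithm of a ratio of two such mixtures is therefore $2\mu$-Lipschitz. Hence each $U\in\{H,G,\omega G\}$ satisfies $U(x)\le e^{\kappa\|x-x'\|}U(x')$, with $\kappa=2(\lambda+3)\mu$. Translating the variable of integration gives
$$\int U\phi_c\le e^{\kappa\|c-c'\|}\int U\phi_{c'}.\tag{6}$$

*The derivative.* Direct differentiation gives
$$\partial_sP_s=-p\langle b,\nabla\phi_{sb}\rangle,\qquad\nabla\ln\frac{P_s}{P_0}=\frac p{P_s}\big[s\phi_{sb}\,b+\omega(\phi_0-\phi_{sb})\,a\big].$$
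All integrands below are bounded, uniformly in $s$, by a Gaussian density times a function of exponential growth. We may thus differentiate under the integral and integrate by parts:
$$\begin{aligned}M'(s)&=n\int H\,\partial_sP_s=np\int\langle b,\nabla H\rangle\,\phi_{sb}\\&=\lambda(\lambda+1)p^2\Big[s\|b\|^2\int G\phi_{sb}+\langle a,b\rangle\int\omega G\,(\phi_0-\phi_{sb})\Big].\end{aligned}\tag{7}$$

*The two integrals.* Apply (6) to $\omega G$ with centers $0$ and $sb$, in both orders. By $\omega\le1$ and convexity of the exponential,
$$\Big|\int\omega G\,(\phi_0-\phi_{sb})\Big|\le(e^{s\kappa\mu}-1)\int\omega G\phi_{sb}\le s(e^{\kappa\mu}-1)\int G\phi_{sb}.$$
So the bracket in (7) is at most $s\mu^2e^{\kappa\mu}\int G\phi_{sb}$.

Both centers of $P_s$ lie within $2\mu$ of $sb$. By (6), we may therefore replace $\phi_{sb}$ by $P_s$ at the cost of a factor $e^{2\kappa\mu}$. Doing this twice gives
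$$\int G\phi_{sb}\le e^{2\kappa\mu}\int GP_s=e^{2\kappa\mu}\int H\phi_{sb}\le e^{4\kappa\mu}M(s).$$
Hence $(\ln M)'(s)\le s\,\lambda(\lambda+1)p^2\mu^2e^{5\kappa\mu}$, and integration over $[0,1]$ proves the bound. For $p=1$, equation (7) is simply $M'(s)=s\lambda(\lambda+1)\|b\|^2M(s)$. $\blacksquare$

### C. Proof of Lemma 3

Let $X_0=\theta,X_1,\dots,X_Q$ be the local iterates.

*Variance.* The map $\psi(x)=x-\eta\nabla F(x)$ is $(1+\nu\eta)$-Lipschitz, and $\operatorname{Var}\psi(X)\le\mathbb E\|\psi(X)-\psi(\mathbb EX)\|^2$. The gradient noise is conditionally centered, so
$$\operatorname{Var}X_{q+1}\le(1+\nu\eta)^2\operatorname{Var}X_q+\eta^2\alpha^2.$$
For $q<Q$, condition (1) gives $\nu\eta\le1/(q+1)$, and hence
$$(1+\nu\eta)^2q^2+1\le\Big(q+1-\frac1{q+1}\Big)^2+1\le(q+1)^2.$$
By induction, $\operatorname{Var}X_q\le q^2\eta^2\alpha^2$ for $q\le Q$. The case $q=Q$ is the first claim.

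*Mean.* Put $g=\nabla F(\theta)$, $v_q=\mathbb E\nabla F(X_q)$ and $T=\sum_{q<Q}\|v_q\|^2$. Since $\mathbb EX_q-\theta=-\eta\sum_{t<q}v_t$, Cauchy–Schwarz gives $\|\mathbb EX_q-\theta\|^2\le\eta^2qT$. Therefore
$$\|v_q-g\|^2\le\nu^2\,\mathbb E\|X_q-\theta\|^2\le\nu^2\eta^2(qT+q^2\alpha^2).$$
By polarization and $\sum_{q<Q}q^2=Qc_Q$,
$$\begin{aligned}2\langle g,\mathbb E\Delta\rangle+\nu\|\mathbb E\Delta\|^2&\le\eta\sum_{q<Q}\big(\|v_q-g\|^2-\|g\|^2-\|v_q\|^2\big)+\nu\eta^2QT\\&\le-\eta Q\big(\|g\|^2-c_Q\nu^2\eta^2\alpha^2\big)-\eta T\Big[1-\nu\eta Q-\tfrac12\nu^2\eta^2Q(Q-1)\Big].\end{aligned}$$
The last bracket is nonnegative by (1). $\blacksquare$

### D. Proof of Theorem 1

By Lemma 1, the quantization errors of a round are independent $\mathcal N(0,\sigma^2I)$ vectors, conditionally on everything that precedes quantization.

**Privacy.** Put $\Lambda=\ln(1/\delta)$, $p=B/N$, $\mu=S_2/(\sigma\sqrt B)$ and $\lambda=2\Lambda/\epsilon$. The choice of $\sigma$ gives
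$$K\lambda^2p^2\mu^2=\Lambda,\qquad\lambda\mu^2=\frac{\epsilon}{2Kp^2}.$$
Under (2), we have $\lambda\ge4$ and $\lambda\mu^2\le1/40$. Thus
$$(1+1/\lambda)\,e^{10(\lambda+3)\mu^2}\le\tfrac54e^{7/16}<2,$$
and the bound in Lemma 2 is at most $\lambda^2p^2\mu^2=\Lambda/K$. The same conclusion holds when $p=1$ and $\epsilon\le2\Lambda$, since then $\lambda\ge1$.

Suppose the datasets differ at client $i$. Generate $\mathcal B_k$ by ordering the other clients at random and selecting the first $B-1$. Give the last place to $i$ with probability $p$, and otherwise to the $B$-th client in the order.

Condition on all these orderings and on the random seeds of all local SGD runs. Their law does not depend on the dataset, so it suffices to prove the privacy inequality under this conditioning.

The earlier outputs now determine every client's clipped update in round $k$. Let $a$ and $b$ be those of the $B$-th client and of client $i$ with its records, divided by $\sigma\sqrt B$. Take $a=0$ if $B=N$. Then $\|a\|,\|b\|\le\mu$. Up to a common translation, $\sqrt B\bar\Delta_k/\sigma$ has conditional density $P_1$ with the records and $P_0$ without them.

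Let $Z$ be the likelihood ratio of the whole output under $\mathcal D$ against $\mathcal D'$. It is the product of the $K$ conditional ratios. Apply Lemma 2 round by round, starting from the last, with $n=\lambda+1$ if $\mathcal D$ contains the records and $n=-\lambda$ otherwise. This gives $\mathbb E_{\mathcal D}Z^\lambda\le e^\Lambda$. By Markov's inequality,
$$\Pr\nolimits_{\mathcal D}(O)-e^\epsilon\Pr\nolimits_{\mathcal D'}(O)\le\Pr\nolimits_{\mathcal D}(Z>e^\epsilon)\le e^{\Lambda-\lambda\epsilon}=\delta.$$

**Communication.** Each summand of $\mathcal C_0$ equals $d\log_2\big(1+\|\tilde\Delta_k^{(i)}\|_\infty/(\sigma\sqrt{2\ln2})\big)$. Since $2\ln2<\pi/2$, Lemma 1 shows that it bounds the expected message length given $\tilde\Delta_k^{(i)}$. Take expectations and sum.

**Convergence.** Condition on the earlier rounds and on $\mathcal B_k$, and put $g=\nabla F(\theta_k)$. The vector $Y=\theta_{k+1}+r_k-\theta_k$ is the average of $B$ independent unclipped updates, each with independent Gaussian noise added. By smoothness, convexity of $\|\cdot\|^2$ and Lemma 3,
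$$\begin{aligned}\mathbb EF(\theta_{k+1}+r_k)-F(\theta_k)&\le\langle g,\mathbb EY\rangle+\frac\nu2\|\mathbb EY\|^2+\frac\nu2\operatorname{Var}Y\\&\le-\frac{\eta Q}2\big(\|g\|^2-c_Q\nu^2\eta^2\alpha^2\big)+\frac{\nu(Q^2\eta^2\alpha^2+d\sigma^2)}{2B}.\end{aligned}$$
Take total expectations, use $\nu\eta\le1$, and write $D_k=\mathbb EF(\theta_k)-F(\theta^*)\ge0$. Then
$$\mathbb E\|\nabla F(\theta_k)\|^2\le\frac2{\eta Q}\Big(D_k-D_{k+1}+\mathbb E[F(\theta_{k+1})-F(\theta_{k+1}+r_k)]\Big)+c_Q\nu^2\eta^2\alpha^2+\frac{Q\alpha^2}B+\frac{d\sigma^2}{B\eta^2Q}.$$
The final term equals the final term of $\mathcal E_0$. Average with weights $\tau^{-k}/W$ and use
$$\sum_{k=0}^{K-1}\tau^{-k}(D_k-D_{k+1})\le D_0+(1-\tau)\sum_{k=1}^{K-1}\tau^{-k}D_k,\qquad\nu^2\eta^2\le\frac1B+\max\Big\{\nu^2\eta^2-\frac1B,0\Big\}.$$
This is (3). $\blacksquare$

**Remark 1.** Suppose adjacency instead deletes client $i$ from the pool, with $B<N$ and $\sigma$ held fixed. The two conditional densities become $(1-p)\phi_a+p\phi_b$ and $\phi_a$. After a translation, Lemma 2 applies with centers $0$ and $b-a$. The privacy guarantee therefore holds under (2) once $\sigma$ is doubled, in agreement with the factor of two identified in [14].
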